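# Chernoff's Bound at Order One Third: Application to Monotonic Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** To draw a decision tree in the Poincaré disk, Nock, Amid, Nielsen, Soen and Warmuth first replace it by its *monotonic decision tree* (MDT), which predicts with the most confident node on the path of an observation. We ask how much more tree must be grown to make up for this replacement. Under weak learning, the error of an ordinary tree is governed by the Chernoff coefficient of order $1/2$. We show that the error of its MDT is governed by the coefficient of order $1/3$, and obtain the exact worst-case exponents in depth and in size for every edge. For small edges, the depth must be multiplied by $9/8$ and the size raised to the power $9/8$. This price is paid already on a naive Bayes domain, by every induction algorithm. For the log-loss, no conversion that keeps or discards each node as it is created has a better exponent in depth. Without weak learning, we determine the closure of the joint range of the risks of a tree and its MDT, for all regular symmetric proper losses.

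## 1 Introduction

Many predictors in ML refine a posterior in stages: decision trees (DTs), sequential tests, early-exit networks. Their confidence goes up and down along the way, which is inconvenient when it has to be displayed. In the hyperbolic embedding of [11, 12], the confidence of a node is its distance to the origin of the disk, and a readable picture needs all arcs to point outwards. The authors therefore keep only the nodes that are more confident than all their ancestors. The result is the MDT.

An MDT can be misled by a confident ancestor even when later tests contradict it. This suggests the following question.

> How much deeper, and how much larger, must a tree be for its MDT to be as accurate as an ordinary tree?

**The first contribution** is the exact rate at which an MDT learns. Suppose that a split sends fractions $a_i$ of the positive examples and $b_i$ of the negative examples to child $i$. The classical analysis of DTs uses the contraction factor on the left below. We show that the MDT contracts at the rate on the right:

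$$
\text{DT: }\ \max_{\text{splits}}\sum_i a_i^{1/2}b_i^{1/2},
\qquad\qquad
\text{MDT: }\ \max_{\text{splits}}\sum_i a_i^{1/3}b_i^{2/3}.
$$

Upper and lower exponents match, in depth (Theorem 1) and in size (Theorem 2). The price in depth lies between $9/8$ and $3/2$, and both prices tend to $9/8$ for weak splits (Theorem 3). On a naive Bayes domain we also find the leading constant (Theorem 4).

**The second contribution** shows that a different choice of nodes does not remove the price. Among all monotonic conversions that decide on a node when it is created, the rule of [11] has the best exponent in depth for the log-loss (Theorem 5).

**The third contribution** drops all assumptions on the splits and describes which pairs of risks a DT and its MDT can have (Theorem 6).

The proofs are collected in the Appendix.

## 2 Related work

MDTs were introduced in [11], a paper subsumed by [12]. In [11], the faithfulness of an MDT to its DT is assessed by experiments and the formal question is left aside. The same prediction rule appears for early-exit networks as the *Caching Anytime* baseline of Jazbec et al. [9], who credit the idea of caching to Zilberstein [14] and evaluate it empirically. We know of no earlier determination of its error exponent in either setting. Monotonicity here concerns confidence along paths, and is unrelated to monotonicity in the features.

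Kearns and Mansour [10] showed that top-down induction is a boosting algorithm. With the criterion $2\sqrt{p(1-p)}$ and weak hypotheses of edge $\gamma$, it reaches error $\eta$ after $(1/\eta)^{O(1/\gamma^2)}$ splits. We measure edges as they do, on the balanced distribution at a node. The coefficients $\sum_i a_i^sb_i^{1-s}$ go back to Chernoff [6]. Both analyses concern the *last* posterior. They do not apply to the most confident one, which is not read at a stopping time. Our lower bounds use the standard technique of exponential tilting, in two phases. Our upper bound in size uses a thresholding count in the style of adaptive approximation [5].

Section 5 draws on sharp maximal inequalities for martingales. Lemma 1(i) is a two-sided form of the discrete Azéma–Yor supermartingale property, for which see [1, 2, 3]. The extremal trees of Theorem 6 are Azéma–Yor stopping rules on a geometric grid, a device also used in [4].

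## 3 Records and a fundamental inequality

Fix a distribution on $\mathcal X\times\{-1,1\}$, for example a weighted training sample, and a binary DT $H$. Let $m^\pm_\nu$ be the probability of reaching node $\nu$ with label $\pm1$, and assume $m_\nu:=m^+_\nu+m^-_\nu>0$. A node is *pure* if $m_\nu^+m_\nu^-=0$. The root is impure and pure nodes are never split. Put

$$
x_\nu:=\frac{m_\nu^+-m_\nu^-}{m_\nu},\qquad \psi_\nu:=\log\frac{m^+_\nu}{m^-_\nu}\in[-\infty,\infty].
$$

The posterior at $\nu$ is $(1+x_\nu)/2$. Its *confidence* $|\psi_\nu|$ is the Poincaré distance from the origin to a point of norm $|x_\nu|$.

**Definition 1.** The *record* $\nu^*$ of $\nu$ is the shallowest node of maximal confidence on the path from the root to $\nu$, both included. On observations that reach leaf $\lambda$ of $H$, the MDT $H'$ predicts the posterior of $\lambda^*$ and the class $\operatorname{sign}\psi_{\lambda^*}$, where $\operatorname{sign}0:=1$.

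This is invariant **(M)** of [11]. Depth and size will always refer to the tree $H$ that has to be grown. The mass misclassified at $\nu$ is

$$
\varepsilon_\nu:=m_\nu^-\ \text{ if }\psi_{\nu^*}\ge0,\qquad \varepsilon_\nu:=m_\nu^+\ \text{ otherwise}.
$$

It vanishes at pure nodes. With sums over leaves, $\operatorname{err}(H')=\sum_\lambda\varepsilon_\lambda$ and $\operatorname{err}(H)=\sum_\lambda\min\{m_\lambda^+,m_\lambda^-\}$.

**Proper losses.** Let $\phi$ be concave on $[-1,1]$, with a chosen supergradient $\phi'$ on $(-1,1)$. The proper loss with Bayes risk $\phi$ charges

$$
L_\phi(x,s):=\phi(s)+\phi'(s)(x-s)
$$

for predicting $s$ when the truth is $x$. A prediction $s=\pm1$ will occur only with $x=s$, and then $L_\phi(s,s):=\phi(s)$. The two risks are

$$
R_\phi(H):=\sum_\lambda m_\lambda\phi(x_\lambda)\ \le\ R_\phi(H'):=\sum_\lambda m_\lambda L_\phi(x_\lambda,x_{\lambda^*}).
$$

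The error is the case $\phi(x)=(1-|x|)/2$ with $\phi'(0)=0$. We write $R_{\log}$ for the log-loss.

**Lemma 1.**

(i) Splitting a leaf of $H$ never increases $R_\phi(H')$. In particular, $\varepsilon_{\nu_0}+\varepsilon_{\nu_1}\le\varepsilon_\nu$ for the children $\nu_0,\nu_1$ of any node $\nu$.

(ii) If $\eta=\operatorname{err}(H')$, then $\eta\log2\le R_{\log}(H')\le\eta\,(3+\log(1/\eta))$.

By (ii), all exponents found below for the error of an MDT hold for its log-loss too.

**Splits and edges.** A split of $\nu$ is described by the pair $(a,b):=(m^+_{\nu_0}/m^+_\nu,\ m^-_{\nu_0}/m^-_\nu)$. We write $a_0=a$, $a_1=1-a$, and likewise for $b$. The *edge* of the split is $|a-b|$. Once the classes at $\nu$ are balanced, the test or its negation has error $(1-|a-b|)/2$.

**Definition 2.** A *family of splits* is a compact set $\mathcal W\subset[0,1]^2$ that avoids the diagonal, meets $(0,1)^2$, and is invariant under $(a,b)\mapsto(b,a)$. A *$\mathcal W$-tree* is a tree whose splits all lie in $\mathcal W$.

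For $\beta\in(0,1]$, define

$$
Z(\beta):=\max_{(a,b)\in\mathcal W}\ \sum_{i=0,1}\big(a_i^{1/3}b_i^{2/3}\big)^\beta,\qquad \rho:=Z(1). \tag{1}
$$

By symmetry of $\mathcal W$, exchanging $1/3$ and $2/3$ does not change $Z$. The strict AM–GM inequality and compactness give $0<\rho<1$. The function $Z$ is continuous, strictly decreasing, and tends to $2$ at $0$. We can thus define $\beta_*\in(0,1)$ and $\kappa>0$ by

$$
Z(\beta_*)=1,\qquad \kappa:=1/\beta_*-1. \tag{2}
$$

**Where one third comes from.** Let $\nu$ be impure, with record $u$ and $\psi_u\ge0$. Since $u$ is at least as confident as $\nu$, we have $\psi_u+\psi_\nu\ge0$. Hence

$$
\varepsilon_\nu\ \le\ m_\nu^-\,e^{(\psi_u+\psi_\nu)/3}
=(m_u^+)^{2/3}(m_u^-)^{1/3}\cdot\Big(\frac{m_\nu^+}{m_u^+}\Big)^{1/3}\Big(\frac{m_\nu^-}{m_u^-}\Big)^{2/3}. \tag{3}
$$

In $\psi_u+\psi_\nu$, the evidence gathered before the record counts twice. A tilt $s$ therefore produces order $2s$ before the record and order $s$ after it. These two orders are exchanged by swapping the classes exactly when $2s=1-s$. Summing (3) gives the basic estimate.

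**Lemma 2.** In any $\mathcal W$-tree, a node $\nu$ of depth $n$ has $\varepsilon_\nu\le\rho^n$. Moreover, with sums over the nodes of depth $n$,

$$
\sum_\nu\varepsilon_\nu\le(n+1)\rho^n,\qquad \sum_\nu\varepsilon_\nu^\beta\le2(n+1)Z(\beta)^n\quad\text{for all }\beta\in(0,1].
$$

## 4 Monotonic decision trees under weak learning

Asymptotic notation in this section may depend on $\mathcal W$.

**Depth.** Let $\mathcal T_n$ be the set of $\mathcal W$-trees in which the split nodes are exactly the impure nodes of depth less than $n$. Inequality (3) turns out to lose nothing in the exponent.

**Theorem 1.** For every family of splits,

$$
\rho^{\,n}e^{-O(n^{3/4})}\ \le\ \sup_{H\in\mathcal T_n}\operatorname{err}(H')\ \le\ (n+1)\rho^{\,n}.
$$

The lower bound comes from paths on which the evidence favors the wrong class during the first third of the tests. During the other two thirds it favors the right class at the same speed, and just fails to set a new record.

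**Size.** A learner could hope to do better by choosing which leaves to split. Call *oracle* a possibly infinite $\mathcal W$-tree in which every impure node is split. It specifies the split that would be supplied at each node. The learner may know the whole oracle, and outputs one of its prunings.

**Theorem 2.** For every family of splits, the following hold as $N\to\infty$.

(i) For every oracle, splitting a leaf of largest $\varepsilon_\lambda$, $N$ times or until the error is zero, gives $\operatorname{err}(H')=O\big(N^{-\kappa}(\log N)^{2+2\kappa}\big)$.

(ii) For each $N$ there is an oracle all of whose prunings with at most $N$ splits have $\operatorname{err}(H')\ge N^{-\kappa-o(1)}$.

**The price of monotonicity.** Fix $\gamma\in(0,1)$. Two families are of particular interest.

- **(W)** *Weak learning:* all splits of edge at least $\gamma$.
- **(N)** *Naive Bayes:* the two splits $\big(\frac{1\pm\gamma}2,\frac{1\mp\gamma}2\big)$.

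In both cases the worst-case error of the *ordinary* tree, in the sense of Theorems 1 and 2, is $\rho_0^{\,n+o(n)}$ in depth and $N^{-\kappa_0+o(1)}$ in size, where

$$
\rho_0:=\sqrt{1-\gamma^2},\qquad\kappa_0:=\log_2(1/\rho_0).
$$

This is standard, and Lemma B recalls the argument. Define

$$
P_{\rm depth}:=\frac{\log\rho_0}{\log\rho},\qquad P_{\rm size}:=\frac{\kappa_0}{\kappa}.
$$

As the target error tends to $0$, the MDT needs $P_{\rm depth}+o(1)$ times the depth needed by the DT. Where the DT needs $N$ splits, the MDT needs $N^{P_{\rm size}+o(1)}$.

**Theorem 3.** For both **(W)** and **(N)**, and every $\gamma\in(0,1)$,

$$
\frac98<P_{\rm depth}\le\frac32,\qquad 1<P_{\rm size}\le P_{\rm depth}.
$$

Both prices tend to $9/8$ as $\gamma\to0$, and $P_{\rm depth}\to3/2$ as $\gamma\to1$.

**A domain where every algorithm pays.** In the *naive Bayes domain*, the label is uniform and each of infinitely many binary features agrees with it independently with probability $(1+\gamma)/2$. Testing any unused feature gives a split in **(N)**. For this family, the oracles in our lower bounds all coincide, up to exchanging siblings, with the tree that tests the features in order. The lower bounds of Theorems 1 and 2 therefore hold on this single domain for every DT that tests one feature per node, whatever the splitting criterion and the order of growth.

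**Theorem 4.** Write $\gamma=\tanh 3z$. On the naive Bayes domain, the complete tree $H_n$ of depth $n$ satisfies

$$
\operatorname{err}(H_n')\ \sim\ \frac{1+\tanh z}{6}\,\Big(\frac{\cosh z}{\cosh 3z}\Big)^{n}\qquad(n\to\infty).
$$

For comparison, $\operatorname{err}(H_n)\le\frac12(\cosh3z)^{-n}$.

**Other conversions.** Keeping every record may look shortsighted, since a skipped record leaves more room for later corrections. We now allow other choices.

**Definition 3.** A *monotonic conversion* $K$ maps each finite tree $H$, given with its masses, to a set $K(H)$ of *kept* nodes. This set contains the root, and its confidences increase strictly along every path. The model $H^K$ predicts the posterior of the deepest kept node on the path of an observation. The conversion is *online* if

**(O)** a node of a pruning $H_0$ of $H$ belongs to $K(H_0)$ if and only if it belongs to $K(H)$.

The rule of [11] is online. Property **(O)** says that growing the tree does not change which of its existing nodes are drawn. Some restriction of this kind is needed. If the root is balanced, keeping only the root and the leaves of nonzero confidence loses no accuracy, but turns the tree into a star.

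**Theorem 5.** For every family of splits and every online monotonic conversion $K$,

$$
\limsup_{n\to\infty}\ \frac1n\log\sup_{H\in\mathcal T_n}R_{\log}(H^K)\ \ge\ \log\rho .
$$

Equality holds for the MDT.

## 5 Monotonic decision trees without weak learning

We now allow arbitrary finite trees and distributions. Call a Bayes risk $\phi$ *regular symmetric* if it is continuous, concave and even, vanishes at $\pm1$, and is $C^1$ with $\phi'<0$ on $(0,1)$. We take $\phi'(0)=0$. This covers the 0/1, log, square and Matusita losses. Define

$$
\Phi(r):=\frac{\sqrt r}{2}\int_r^1\frac{\phi(s)}{s^{3/2}}\,ds\quad(0<r\le1),\qquad\Phi(0):=\phi(0).
$$

**Theorem 6.** For every regular symmetric $\phi$, the closure of the set of all pairs $\big(R_\phi(H'),R_\phi(H)\big)$ is

$$
\big\{(\phi(r),y):\ 0\le r\le1,\ \ \Phi(r)\le y\le\phi(r)\big\}.
$$

The trees that approach the lower boundary can be chosen independently of $\phi$.

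For the 0/1 loss, $\phi(r)=(1-r)/2$ and $\Phi(r)=(1-\sqrt r)^2/2$. This gives the sharp inequality

$$
\operatorname{err}(H')\le\sqrt{2\operatorname{err}(H)}-\operatorname{err}(H).
$$

So an analysis that uses only the final error of the DT cannot bound the price by less than $2$. The smaller prices of Theorem 3 rely on progress being made at every split.

## 6 Discussion and conclusion

Predicting with the most confident node moves Chernoff's bound from order $1/2$ to order $1/3$. MDTs therefore still boost, and for weak splits they keep nearly $8/9$ of the exponent of ordinary trees. For the log-loss, the simple rule of [11] achieves the best exponent in depth available to an online conversion.

Three limits should be kept in mind. First, risks are measured under the distribution that defines the posteriors. The results thus concern training risk, or population risk with exact posteriors, and do not conflict with the gains in test error sometimes observed in [11]. Second, Theorem 5 is about the log-loss. We make no such claim for the 0/1 error, which does not penalize a conversion for keeping its confidences low. Third, we have treated single trees with two classes. Ensembles and multiclass problems are not covered.

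# Appendix

Statements that appear only here are labeled with letters.

**Table of contents.** I: Lemmas 1 and 2. II: The two-phase oracle. III: Theorems 1 and 2. IV: Theorem 3. V: Theorem 4. VI: Theorem 5. VII: Theorem 6.

## I Proofs of Lemmas 1 and 2

### I.1 Proof of Lemma 1

(i) A child $\nu_i$ of $\nu$ has record $\nu^*$ or $\nu_i$. By concavity $\phi(x)\le L_\phi(x,s)$, so in both cases $L_\phi(x_{\nu_i},x_{\nu_i^*})\le L_\phi(x_{\nu_i},x_{\nu^*})$. The loss is affine in its first argument, and $\sum_i m_{\nu_i}x_{\nu_i}=m_\nu x_\nu$. Hence

$$
\sum_i m_{\nu_i}L_\phi(x_{\nu_i},x_{\nu_i^*})\le m_\nu L_\phi(x_\nu,x_{\nu^*}).
$$

For the 0/1 loss this reads $\varepsilon_{\nu_0}+\varepsilon_{\nu_1}\le\varepsilon_\nu$.

(ii) Pure leaves contribute nothing. Let $\lambda$ be an impure leaf and put $\sigma_\lambda:=|\psi_{\lambda^*}|$. If $\psi_{\lambda^*}\ge0$, its contribution to the log-loss is

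$$
m_\lambda^+\log(1+e^{-\sigma_\lambda})+m_\lambda^-\log(1+e^{\sigma_\lambda}).
$$

This is at least $\varepsilon_\lambda\log2$. Since $\sigma_\lambda\ge\psi_\lambda$, it is at most $m_\lambda^+e^{-\psi_\lambda}+m^-_\lambda(1+\sigma_\lambda)=\varepsilon_\lambda(2+\sigma_\lambda)$. The other sign is symmetric.

To bound $\sum_\lambda\varepsilon_\lambda\sigma_\lambda$ we use the argument of Ville's inequality. Fix $s>0$. The nodes at which a path first reaches $\psi\ge s$ form an antichain, and each has $m^-\le e^{-s}m^+$. So the leaves with $\psi_{\lambda^*}\ge s$ have total misclassified mass at most $e^{-s}m^+_{\rm root}$. Adding the symmetric bound gives $\sum_{\lambda:\sigma_\lambda\ge s}\varepsilon_\lambda\le e^{-s}$. Therefore

$$
\sum_{\lambda\text{ impure}}\varepsilon_\lambda\sigma_\lambda\le\int_0^\infty\min\{\eta,e^{-s}\}\,ds=\eta\,(1+\log(1/\eta)).\qquad\square
$$

### I.2 Proof of Lemma 2

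Only impure nodes matter. Let $\nu$ be impure of depth $n$, and let $0\le k\le n$. Write $g_k(\nu)$ for the right side of (3) when $u$ is the ancestor of $\nu$ at depth $k$. Write $\bar g_k(\nu)$ for the same expression with the classes exchanged.

With $p:=m^+_{\rm root}$, the number $g_k(\nu)$ is the product of $p^{2/3}(1-p)^{1/3}$ and one factor per arc of the path. This factor is $a_i^{2/3}b_i^{1/3}$ on the first $k$ arcs and $a_i^{1/3}b_i^{2/3}$ on the others. Each arc factor is at most $\rho$, and the $\beta$-th powers of the two factors leaving a node sum to at most $Z(\beta)$. Summing level by level from the bottom,

$$
g_k(\nu)\le\rho^n,\qquad\sum_\nu g_k(\nu)^\beta\le\big(p^{2/3}(1-p)^{1/3}\big)^\beta Z(\beta)^n .
$$

The same holds for $\bar g_k$, with $p$ and $1-p$ exchanged.

By (3) and its mirror image, $\varepsilon_\nu\le\max_k\max\{g_k(\nu),\bar g_k(\nu)\}$. This gives $\varepsilon_\nu\le\rho^n$. Bounding the maximum of the $\beta$-th powers by their sum gives the estimate for general $\beta$. For $\beta=1$ the factor $2$ can be dropped, because $p^{2/3}(1-p)^{1/3}+p^{1/3}(1-p)^{2/3}\le1$ by AM–GM. $\square$

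## II The two-phase oracle

The lower bounds of Theorems 1, 2 and 5 use the same construction. Fix $\beta\in(0,1]$. By symmetry of $\mathcal W$, we can choose $(a,b)\in\mathcal W$ such that

$$
\mu_i:=\frac{(a_i^{2/3}b_i^{1/3})^\beta}{Z(\beta)}\qquad(i=0,1)
$$

is a probability vector. Let $I$ be its support. For $i\in I$ put $\ell_i:=\log(a_i/b_i)$, which is finite, and nonzero because $a\ne b$. Let

$$
\delta:=\sum_{i\in I}\mu_i\ell_i,\qquad h:=-\sum_{i\in I}\mu_i\log\mu_i.
$$

*The drift $\delta$ is positive.* Indeed, $f(s):=\sum_{i\in I}b_i^\beta e^{s\beta\ell_i}$ is strictly convex, and $f(1/3)\le Z(\beta)=f(2/3)$ by (1). Hence $0<f'(2/3)=\beta Z(\beta)\delta$.

For $k\in\mathbb N\cup\{\infty\}$, let $T_k$ be the oracle with $m^\pm_{\rm root}=1/2$ that uses the split $(a,b)$ at depths less than $k$ and the split $(b,a)$ at all other depths. It is realized by testing, one per level, features that are independent given the label.

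A word $\nu=i_1\cdots i_n\in I^n$ names an impure node of $T_k$. Put $\mu(\nu):=\prod_j\mu_{i_j}$ and $S_j:=\ell_{i_1}+\dots+\ell_{i_j}$. Define

$$
k(n):=\lceil n/3+n^{3/4}\rceil,
$$

$$
G_n:=\Big\{\nu\in I^n:\ \max_{j\le n}|S_j-j\delta|\le n^{2/3},\ \ |\log\mu(\nu)+nh|\le n^{2/3}\Big\}.
$$

**Lemma A.** For large $n$, we have $\mu(G_n)\ge1-e^{-\Omega(n^{1/3})}$. Moreover, view any $\nu\in G_n$ as a node of $T_{k(n)}$, and let $u$ be its ancestor at depth $k(n)$. Then:

(a) $\psi_u>0$, and $\psi_v>-\psi_u$ for every node $v$ on the path from the root to $\nu$;

(b) $\varepsilon_\nu=m_\nu^-\ge\big(Z(\beta)^n\mu(\nu)\big)^{1/\beta}e^{-O(n^{3/4})}$, uniformly in $\nu$.

*Proof.* The first claim follows from Hoeffding's inequality and a union bound over $n+1$ events.

Write $k=k(n)$. The node $v$ at depth $j$ of the path has $\psi_v=S_j$ if $j\le k$, and $\psi_v=2S_k-S_j$ if $j>k$. Thus

$$
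\psi_u+\psi_v\ \ge\
\begin{cases}
k\delta-2n^{2/3}, & j\le k,\\
(3k-n)\delta-4n^{2/3}, & j>k.
\end{cases}
$$

Both bounds are positive for large $n$, since $3k-n\ge3n^{3/4}$. This proves (a), the choice $v=u$ giving $\psi_u>0$.

By (a), every node of the path that is at least as confident as $u$ has $\psi>0$. In particular $\psi_{\nu^*}>0$, so $\varepsilon_\nu=m_\nu^-$. The equality in (3) is an identity valid for any ancestor $u$. Since the split is mirrored from depth $k$ on, it gives

$$
m_\nu^-e^{(\psi_u+\psi_\nu)/3}=\frac12\prod_{j=1}^n a_{i_j}^{2/3}b_{i_j}^{1/3}=\frac12\big(Z(\beta)^n\mu(\nu)\big)^{1/\beta}.
$$

Finally, $\psi_u+\psi_\nu=3S_k-S_n\le(3k-n)\delta+4n^{2/3}=O(n^{3/4})$, which proves (b). $\square$

## III Proofs of Theorems 1 and 2

### III.1 Proof of Theorem 1

All impure leaves of a tree in $\mathcal T_n$ have depth $n$, so the upper bound is contained in Lemma 2. For the lower bound take $\beta=1$, and let $H$ be $T_{k(n)}$ cut at depth $n$. By Lemma A,

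$$
\operatorname{err}(H')\ge\sum_{\nu\in G_n}\varepsilon_\nu\ge\mu(G_n)\,\rho^ne^{-O(n^{3/4})}.\qquad\square
$$

### III.2 Proof of Theorem 2

Take $\beta=\beta_*$, so that $Z(\beta)=1$ and $1/\beta=1+\kappa$.

(i) We may assume that $N$ splits are made. Let $\theta$ be the largest $\varepsilon_\lambda$ among the final leaves, so that $\operatorname{err}(H')\le(N+1)\theta$. If $\theta\le N^{-1/\beta}$ we are done, so assume otherwise.

By Lemma 1(i), the largest $\varepsilon_\lambda$ does not increase as the tree grows. Every split node therefore has $\varepsilon_\nu\ge\theta$. By Lemma 2, its depth is at most $D:=\log N/(\beta\log(1/\rho))$. Using Lemma 2 again,

$$
N\theta^\beta\le\sum_{\nu\text{ split}}\varepsilon_\nu^\beta\le\sum_{0\le n\le D}2(n+1)\le(D+2)^2 .
$$

Hence $\operatorname{err}(H')\le(N+1)N^{-1/\beta}(D+2)^{2/\beta}$, as claimed.

(ii) Here each $\mu_i\le\rho^\beta<1$, so $h>0$. Let $n$ be the least integer with $\frac12e^{nh-n^{2/3}}\ge2N$. Then $nh=(1+o(1))\log N$. For large $N$ we have $\mu(G_n)\ge1/2$, while each word of $G_n$ has $\mu(\nu)\le e^{-nh+n^{2/3}}$. So $|G_n|\ge2N$.

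Let $H$ be any pruning of $T_{k(n)}$ with at most $N$ splits. Grow it until all impure nodes of depth less than $n$ are split. By Lemma 1(i), this does not increase the error of the MDT. At most $N$ nodes of $G_n$ were split in $H$, so at least $N$ of them are leaves of the new tree. By Lemma A(b), each has

$$
\varepsilon_\nu\ge e^{-nh/\beta-O(n^{3/4})}=N^{-1/\beta-o(1)}.
$$

Thus $\operatorname{err}(H')\ge N^{1-1/\beta-o(1)}=N^{-\kappa-o(1)}$. $\square$

## IV Proof of Theorem 3

We first recall the rates of ordinary trees.

**Lemma B.** For **(W)** and **(N)**, $\sup_{H\in\mathcal T_n}\operatorname{err}(H)=\rho_0^{\,n+o(n)}$. The supremum over oracles of the least error of a pruning with at most $N$ splits is $N^{-\kappa_0+o(1)}$.

*Proof.* Put $B:=\sum_i\sqrt{a_ib_i}$. By Cauchy–Schwarz,

$$
2\gamma\le\sum_i|\sqrt{a_i}-\sqrt{b_i}|\,(\sqrt{a_i}+\sqrt{b_i})\le\sqrt{(2-2B)(2+2B)},
$$

so $B\le\rho_0$. Hence every $H\in\mathcal T_n$ has $\operatorname{err}(H)\le\sum_\lambda\sqrt{m_\lambda^+m_\lambda^-}\le\rho_0^n/2$. Taking $n=\lfloor\log_2N\rfloor$ gives the upper bound in size.

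For the lower bounds, use the naive Bayes domain and the fact that splitting does not increase $\operatorname{err}(H)$. At even depth $n$ there are $\binom n{n/2}\ge2^n/(n+1)$ nodes with $m^+=m^-=2^{-n-1}\rho_0^n$. This gives the bound in depth. For the size, take the least even $n$ with $2^n/(n+1)\ge2N$, and grow the pruning to depth $n$ as in III.2. At least $N$ of these nodes are then leaves, so the error is at least $N2^{-n-1}\rho_0^n=N^{-\kappa_0-o(1)}$. $\square$

**Upper bounds on the prices.** Hölder's inequality gives

$$
\sum_i a_i^{1/3}b_i^{2/3}=\sum_i\big(\sqrt{a_ib_i}\big)^{2/3}b_i^{1/3}\le B^{2/3}\le\rho_0^{2/3},
$$

so $P_{\rm depth}\le3/2$.

Gilardoni's inequality ([8]; see [13, Theorem 31]) states that for probability vectors and $s\in(0,1)$,

$$
\frac1{s-1}\log\sum_i a_i^sb_i^{1-s}\ \ge\ \frac s2\Big(\sum_i|a_i-b_i|\Big)^2 .
$$

At $s=1/3$ it gives $\rho\le e^{-4\gamma^2/9}$. Since $\log(1/\rho_0)\sim\gamma^2/2$, we get $\limsup_{\gamma\to0}P_{\rm depth}\le9/8$.

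By concavity of $y\mapsto y^{\beta_*}$, we have $1=Z(\beta_*)\le2^{1-\beta_*}\rho^{\beta_*}$. This says that $\kappa\ge\log_2(1/\rho)$, that is, $P_{\rm size}\le P_{\rm depth}$.

**Lower bounds on the prices.** Write $\gamma=\tanh3z$ and $C(z):=\log\cosh z$. Then $(1\pm\gamma)/2=e^{\pm3z}/(2\cosh3z)$ and $\log(1/\rho_0)=C(3z)$. Both families contain the splits of **(N)**, so

$$
Z(\beta)\ge\frac{2\cosh\beta z}{(2\cosh3z)^\beta}, \tag{4}
$$

with equality for **(N)**. Taking $\beta=1$ and $\beta=\beta_*$ in (4) gives

$$
\frac1{P_{\rm depth}}\le1-\frac{C(z)}{C(3z)},\qquad
\frac1{P_{\rm size}}\le1-\frac{C(\beta_*z)}{\beta_*C(3z)}. \tag{5}
$$

Integrating $\tanh3z<3\tanh z$ gives $C(3z)<9C(z)$, so $P_{\rm depth}>9/8$. As $\gamma\to1$, $C(z)/C(3z)\to1/3$, so $P_{\rm depth}\to3/2$.

The second bound in (5) shows that $P_{\rm size}>1$. As $\gamma\to0$ we thus have $\kappa<\kappa_0\to0$, so $\beta_*\to1$ and the right side of that bound tends to $8/9$. Together with the upper bounds, this shows that both prices tend to $9/8$. $\square$

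## V Proof of Theorem 4

A node of depth $k$ is a walk $X_0=0,X_1,\dots,X_k$ with steps $\pm1$. Its masses are $m^\pm=\frac12(2\cosh3z)^{-k}e^{\pm3zX_k}$, and its confidence is $6z|X_k|$. By (4), $\rho=\cosh z/\cosh3z$.

Put $d_k:=\operatorname{err}(H'_{k-1})-\operatorname{err}(H_k')$. This is the sum of $|m^+-m^-|$ over the nodes of depth $k$ whose predicted class differs from that of their parent. Such a change can occur only at a time $\tau_{j+1}$ with $j\ge0$, where $\tau_j:=\min\{k:|X_k|=j\}$. Let $E_j$ be the event that it does occur. For $j\ge1$, this means that $X_{\tau_j}$ and $X_{\tau_{j+1}}$ have opposite signs. For $j=0$, it means that $X_1=-1$. With expectations taken for the fair walk,

$$
F(y):=\sum_{k\ge1}d_k\,(y\cosh3z)^k=\sum_{j\ge0}\sinh\big(3z(j+1)\big)\,\mathbb E\big[y^{\tau_{j+1}};E_j\big].
$$

Write $y=1/\cosh\zeta$ with $\zeta>0$. We use two gambler's-ruin formulas [7, Chapter XIV], which follow by stopping the martingales $y^ke^{\pm\zeta X_k}$. First, $\mathbb E[y^{\tau_j}]=1/\cosh j\zeta$. Second, the passage from $j$ to $-(j+1)$ without visiting $j+1$ has generating function $\sinh\zeta/\sinh((2j+2)\zeta)$. By the strong Markov property, with $w:=e^{-\zeta}=(1-\sqrt{1-y^2})/y$,

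$$
F(y)=\sum_{j\ge0}\frac{2\sinh(3z(j+1))\,w^{3j+1}(1-w^2)}{(1+w^{2j})(1-w^{4j+4})}
=\frac{e^{3z}w(1-w^2)}{1-e^{3z}w^3}+Q(w)
$$

for small $y>0$. Here $Q$ is obtained by subtracting $e^{3z(j+1)}w^{3j+1}(1-w^2)$ from the $j$-th term. The difference is $O(e^{3zj}|w|^{5j}+|w|^{3j})$, locally uniformly in the complex disc $|w|<1$. So $Q$ is analytic for $|w|<e^{-3z/5}$.

The function $w(y)$ is analytic for $|y|<1$ and has nonnegative Taylor coefficients, so $|w(y)|\le w(|y|)$. At $y_0:=1/\cosh z$ it equals $e^{-z}<e^{-3z/5}$. The two nonreal roots of $e^{3z}w^3=1$ would require $|y|=1/|\cosh(z\pm2\pi\mathrm i/3)|>y_0$. Therefore, on a disc of radius slightly larger than $y_0$, the only singularity of $F$ is a simple pole at $y_0$.

Near $\zeta=z$ we have $1-e^{3z}w^3\sim3(\zeta-z)$ and $1-y/y_0\sim(\zeta-z)\tanh z$. Hence

$$
F(y)\sim\frac{A}{1-y/y_0},\qquad A:=\frac{(e^{2z}-1)\tanh z}{3},
$$

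and so $d_k\sim A\rho^k$. The error tends to $0$ by Theorem 1, and $\rho/(1-\rho)=1/(4\sinh^2z)$. We conclude that

$$
\operatorname{err}(H_n')=\sum_{k>n}d_k\ \sim\ \frac{A\,\rho^n}{4\sinh^2z}=\frac{1+\tanh z}{6}\,\rho^n.\qquad\square
$$

## VI Proof of Theorem 5

Equality for the MDT follows from Theorem 1 and Lemma 1(ii). For the inequality, use Section II with $\beta=1$. Write $T|_n$ for the oracle $T$ cut at depth $n$, and note that $T|_n\in\mathcal T_n$.

Let $A_k\subseteq I^k$ be the set of words of length $k$ that $K$ keeps in $T_\infty|_k$. By **(O)**, exactly the same words of $I^k$ are kept in every finite tree that has $T_\infty|_k$ as a pruning. This includes $T_k|_n$ and $T_\infty|_n$ for $n\ge k$. We distinguish two cases.

**Case 1: $\sum_k\mu(A_k)=\infty$.** Then $\mu(A_k)\ge k^{-2}$ for infinitely many $k$. The increments of $n/3+n^{3/4}$ are eventually below $1$, so each large such $k$ equals $k(n)$ for some $n$. By Lemma A, the words $\nu\in G_n$ whose prefix $u$ of length $k$ lies in $A_k$ have $\mu$-measure at least $k^{-2}/2$.

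Consider such a leaf $\nu$ of $H:=T_k|_n$. The node $u$ is kept, so the deepest kept node $v$ on the path has $|\psi_v|\ge\psi_u$. Lemma A(a) forces $\psi_v>0$. Every negative example at $\nu$ then has loss at least $\log2$. By Lemma A(b),

$$
R_{\log}(H^K)\ge\frac{\log2}{2k^2}\,\rho^ne^{-O(n^{3/4})}.
$$

This holds for infinitely many $n$.

**Case 2: $\sum_k\mu(A_k)<\infty$.** Choose $k_0$ with $\sum_{k>k_0}\mu(A_k)\le1/4$, and let $H:=T_\infty|_n$ with $n$ large. The words $\nu\in G_n$ with no kept prefix longer than $k_0$ have $\mu$-measure at least $1/2$.

At such a leaf, the prediction comes from a node with $|\psi|\le k_0\max_{i\in I}|\ell_i|$. A positive example therefore has loss at least some $c>0$ that does not depend on $n$. In $T_\infty$ we have $\psi_\nu=S_n>0$, so

$$
m_\nu^+\ge(m_\nu^+)^{2/3}(m_\nu^-)^{1/3}=\tfrac12\rho^n\mu(\nu).
$$

Hence $R_{\log}(H^K)\ge c\rho^n/4$ for all large $n$. $\square$

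## VII Proof of Theorem 6

**Properties of $\Phi$.** The measure $\frac12\sqrt r\,s^{-3/2}ds$ on $[r,1]$ has mass $1-\sqrt r$ and concentrates at $0$ as $r\to0$. So $\Phi$ is continuous on $[0,1]$. Differentiation and integration by parts give, for $0<s<1$,

$$
\Phi'(s)=\frac{\Phi(s)-\phi(s)}{2s}=\frac1{2\sqrt s}\int_s^1\frac{\phi'(v)}{\sqrt v}\,dv. \tag{6}
$$

Thus $-\Phi'$ is a product of two positive decreasing functions. It follows that $\Phi$ is convex and decreasing, and that $\Phi\le\phi$.

**The inequality.** By Lemma 1(i), $0\le R_\phi(H)\le R_\phi(H')\le\phi(x_{\rm root})\le\phi(0)$. By continuity, it suffices to prove for $r\in(0,1)$ that $R_\phi(H')\ge\phi(r)$ implies $R_\phi(H)\ge\Phi(r)$. We do so by applying Lemma 1(i) to an auxiliary loss. Put

$$
c:=\Phi'(r)/\phi'(r)>0,\qquad g(s):=(c\phi-\Phi)\big(\max\{|s|,r\}\big).
$$

The function $c\phi-\Phi$ is concave on $[r,1]$ and has derivative zero at $r$. So $g$ is even, concave on $[-1,1]$, differentiable on $(-1,1)$, and maximal at $r$. We claim that every pair $(x,s)=(x_\lambda,x_{\lambda^*})$ satisfies

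$$
cL_\phi(x,s)-\phi(x)\le L_g(x,s). \tag{7}
$$

By symmetry, assume $s\ge0$, so that $|x|\le s$. There are three cases.

- If $s=1$, then $x=1$ and both sides vanish.
- If $r\le s<1$, the right side minus the left side is $\phi(x)-\Phi(s)-\Phi'(s)(x-s)$, which is concave in $x$. It is nonnegative at $x=s$, and zero at $x=-s$ by (6). So (7) holds for all $|x|\le s$.
- If $0\le s<r$, the previous case gives $L_g(x,s)=L_g(x,r)\ge cL_\phi(x,r)-\phi(x)$. It remains to note that
$$
L_\phi(x,r)-L_\phi(x,s)=\big(L_\phi(s,r)-\phi(s)\big)+\big(\phi'(r)-\phi'(s)\big)(x-s)\ge0 .
$$

Averaging (7) over the leaves and applying Lemma 1(i) to $g$, we get

$$
cR_\phi(H')-R_\phi(H)\le R_g(H')\le g(x_{\rm root})\le c\phi(r)-\Phi(r).
$$

This proves the implication.

**Sharpness.** Any assignment of masses $m^\pm$ that is additive from children to parents is realized by a weighted sample with at most two examples per leaf. It is therefore enough to specify $m$ and $x$ at each node, preserving the mean of $x$ at each split.

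Fix $r\in(0,1)$ and an integer $J\ge1$. Put $q:=r^{-1/J}$, $s_j:=rq^j$ and $\xi:=2/(1+q)$. Start from a root with $x=0$, and split it evenly into children with $x=\pm r$. Below the child $+r=s_0$, for $j=0,\dots,J-1$, split the node with $x=s_j$ as follows:

- a fraction $\xi$ of its mass goes to a node with $x=s_{j+1}$;
- the rest goes to a leaf with $x=-s_j$.

The mean is preserved because $\xi q-(1-\xi)=1$. Below the child $-r$, use the mirror image. Call this tree $H_J$.

The leaves with $|x|\ge s_j$ have total mass $\xi^j=(r/s_j)^\alpha$, where $\alpha=\log\frac{1+q}2/\log q\to\frac12$ as $J\to\infty$. So the law of $|x_\lambda|$ converges weakly to the density $\frac12\sqrt r\,s^{-3/2}$ on $[r,1]$ plus an atom at $1$. Since $\phi(1)=0$, we get $R_\phi(H_J)\to\Phi(r)$.

After the first split, the MDT has risk $\phi(r)$. The leaves $-s_j$ only tie with their parents in confidence, so they keep their parents' predictions, and likewise in the mirror image. Hence

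$$
0\le\phi(r)-R_\phi(H_J')=\sum_{j<J}\xi^{j+1}\big(L_\phi(s_{j+1},s_j)-\phi(s_{j+1})\big)\le\phi(r)+\sum_{j<J}\phi'(s_j)(s_{j+1}-s_j).
$$

The last sum tends to $\int_r^1\phi'=-\phi(r)$ by dominated convergence, since $|\phi'|$ is nondecreasing and integrable. So $R_\phi(H_J')\to\phi(r)$, and the point $(\phi(r),\Phi(r))$ is approached by trees that do not depend on $\phi$.

The first split alone realizes $(\phi(r),\phi(r))$. Two trees with $x_{\rm root}=0$ can be placed under a new root in any proportions, and this averages their pairs of risks. The whole segment between the two points therefore lies in the closure. The cases $r\in\{0,1\}$ follow by continuity. $\square$
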